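# Learning Greedy Heuristics with Exponentially Many Attribute Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gupta and Roughgarden proved that a single-parameter family of greedy heuristics on $n$ objects has pseudo-dimension $O(\log(\kappa\beta n))$, provided that two scores cross at most $\kappa$ times and each object takes at most $\beta$ attribute values. For many adaptive heuristics $\beta$ is exponential, and this bound is linear in $n$.

We strengthen their theorem by constraining only the attributes of objects that are actually selected, and by allowing exceptions even among these. For maximum-weight independent set, this gives pseudo-dimension $O(\sqrt{n\log n})$ for all boundedly crossing scoring rules that depend on a vertex's residual neighborhood. The weighted-degree heuristic attains this bound. The same counting argument removes the dependence on $\beta$ from online learning on $\sigma$-smooth instances. It yields average regret $O(\sqrt{\log(n/\sigma)/T})$, which we prove optimal in all three parameters for the original heuristics of Gupta and Roughgarden.

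## 1 Introduction

A greedy heuristic often improves when it rescores the remaining objects after each choice. Rescoring also makes the heuristic harder to tune. A small change of parameter alters one choice, that choice alters every later score, and the possible executions multiply. How much training data does this adaptivity cost?

Gupta and Roughgarden [14] modeled the tuning of algorithms as a learning problem. Their central result [14, Theorem 3.6] bounds the pseudo-dimension of a family of greedy heuristics by listing every comparison that a member of the family might make. The length of the list is governed by $\beta$, the number of attribute values an object can take. When the attribute is a residual degree, $\beta\le n$ and the bound is $O(\log n)$. When it is a residual *weighted* degree, $\beta$ is exponential and the bound is $O(n)$. The later frameworks of Balcan et al. [2] and Bartlett, Indyk and Wagner [6] apply far more widely, but they take such a count as their input. We know of no earlier $o(n)$ bound for this case.

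This paper shows that most of the list is unnecessary. If every execution selects at most $r$ objects whose attributes lie outside a short list, then the remaining attributes add only $O(r\log n)$ to the pseudo-dimension, however many there are. The theorem of [14] is contained in the case $r=0$. We then show that every heuristic that works by eliminating items from a ground set of size $m$ has such a list, and deduce a bound of $O(\sqrt{m\log n}+\log(\kappa n))$. For the weighted-degree heuristic we prove a matching lower bound, so that its sample complexity is
$$\Theta\left(\frac{\sqrt{n\log n}+\log(1/\delta)}{\epsilon^2}\right).$$

We also improve the online theorem of [14, Theorem 4.7], which gives average regret inverse polynomial in $n$ on smoothed independent set instances. Later work [12, 4, 3] brought the regret down to $O(\sqrt{\log(nT/\sigma)/T})$, and [15] treated adaptive adversaries. These analyses rely on a polynomial list of possible discontinuities. We obtain $O(\sqrt{\log(n/\sigma)/T})$ without such a list, and we prove a matching lower bound for the heuristics studied in [14].

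**Paper Organization.** Section 2 presents three examples. Section 3 proves the distribution-free results, with the main upper bounds in Sections 3.3 and 3.4 and the lower bound in Section 3.5. Section 4 treats online learning and needs only Section 3.1 and Lemma 3.4. Section 5 lists open questions.

## 2 Motivating Scenarios

### 2.1 Example #1: Independent Sets

An instance of maximum-weight independent set (MWIS) is a graph on at most $n$ vertices with weights $w_v\in[0,1]$. For $\rho\in[0,1]$, the heuristic $A_\rho$ repeatedly selects the surviving vertex with the largest score
$$\frac{w_v}{(1+W_v)^\rho}$$
and deletes it together with its neighbors. Its performance is the selected weight divided by $n$.

In the two *degree families* of [14], $W_v$ is the degree of $v$ in the original graph or in the residual graph. In the *weighted-degree family*, $W_v$ is the total weight of the surviving neighbors of $v$, which is the weight forfeited by selecting $v$. At $\rho=1$, apart from the added 1, this is the rule GWMIN2 of Sakai, Togasaki and Yamazaki [18]. Deletions can leave any of $2^{\Omega(n)}$ subsets of a neighborhood, so $W_v$ can take exponentially many values.

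### 2.2 Example #2: Budgeted Coverage

We are given $n$ sets with prices $c_i$, a ground set of $m$ weighted items, and a budget. A standard heuristic repeatedly buys the affordable set that maximizes newly covered weight divided by $c_i^\rho$. Counting attribute values gives pseudo-dimension $O(\min\{m,n\}+\log n)$. We improve this whenever $\log n\ll m\ll n^2/\log n$.

### 2.3 Example #3: Agglomerative Clustering

Given $n$ points in $[0,1]^D$, repeatedly merge the clusters $U,V$ that minimize
$$\|c_U-c_V\|\left(\frac{|U||V|}{|U|+|V|}\right)^{\rho/2},$$
where $c_U$ is the centroid of $U$. This interpolates between centroid linkage ($\rho=0$) and Ward's method ($\rho=1$). Performance is any $[0,1]$-valued function of the points and the hierarchy.

For the related power-mean linkage, Balcan et al. [5] proved pseudo-dimension $\Theta(n)$. Sharma [19] recently showed that power-mean linkage produces polynomially many hierarchies in expectation when all pairwise distances are perturbed independently. Our example perturbs only the points, so a single random input takes part in many merges.

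## 3 PAC Learning an Adaptive Greedy Heuristic

### 3.1 The Basic Model

We describe a greedy heuristic by its tree of possible histories.

1. An instance $x$ specifies a rooted tree of depth at most $N$, where $N\ge2$. Its nodes are *states*, and each state has at most $N$ outgoing edges, called *moves*.
2. Each move has an *attribute* $\xi$, and each leaf has a value in $[0,1]$.
3. A *scoring rule* gives a real number $\phi(\rho,\xi)$ for each parameter $\rho$ and attribute $\xi$.
4. The heuristic $A_\rho$ starts at the root and always takes the move with the highest score. Ties are broken by a fixed order of the moves at each state. The resulting path is its *run*, and $\mathrm{cost}(A_\rho,x)$ is the value of the leaf it reaches.

As in [14], cost is to be maximized. The greedy heuristics of [14] on $n$ objects fit this model with $N=n$.

**Definition 3.1 (Crossing).** For $\kappa,d\ge1$, a scoring rule is *$(\kappa,d)$-crossing* if, for any $M$ pairs of attributes $(\xi,\xi')$, the vector of signs of the differences $\phi(\rho,\xi)-\phi(\rho,\xi')$ takes at most $(2\kappa(1+M/d))^d$ values as $\rho$ varies.

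A continuous single-parameter rule under which distinct attributes tie at most $\kappa$ times, as assumed in [14], has at most $2\kappa M+1$ sign vectors. It is therefore $(\kappa,1)$-crossing. All the rules in Section 2 are $(1,1)$-crossing. If the scores, or their logarithms, are polynomials of degree $\Delta$ in $d$ parameters, then Warren's bound (see [13]) shows that the rule is $(O(\Delta),d)$-crossing.

### 3.2 Pseudo-Dimension and Sample Complexity

Instances $x_1,\dots,x_s$ are *shattered* if there are thresholds $\tau_i$ such that the vector $(\mathbf 1[\mathrm{cost}(A_\rho,x_i)>\tau_i])_i$ takes all $2^s$ values. The *pseudo-dimension* is the largest size of a shattered set. A learner *$(\epsilon,\delta)$-learns* a family if, given i.i.d. samples from any instance distribution, it returns with probability at least $1-\delta$ a member whose expected cost is within $\epsilon$ of the best.

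**Fact 3.2 (See [1] and [14, Section 3.2]).**

(a) A family with costs in $[0,1]$ and pseudo-dimension $p$ can be $(\epsilon,\delta)$-learned from $O((p+\log(1/\delta))/\epsilon^2)$ samples.

(b) For $\epsilon,\delta<1/64$, agnostically learning a binary class of VC dimension $p\ge1$ to excess error $\epsilon$, with confidence $1-\delta$, requires $\Omega((p+\log(1/\delta))/\epsilon^2)$ samples.

### 3.3 Upper Bound on Pseudo-Dimension

**Definition 3.3 (Boundedness with Exceptions).** For $\beta\ge1$ and an integer $r\ge0$, a family is *$(\beta,r)$-bounded* if every instance has a set of at most $\beta$ *common* attributes such that every run takes at most $r$ moves whose attributes are not common.

Nothing is required of moves that are scored but not taken. A family that is $\beta$-bounded in the sense of [14] is $(\beta n,0)$-bounded.

We need the following count, which is familiar from limited discrepancy search [16].

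**Lemma 3.4.** *Designate at most one move at each state as its default. Then at most $(N+1)^{2r+1}$ states are reached by paths with at most $r$ non-default moves.*

*Proof:* Such a state is determined by its depth and by a list of at most $r$ pairs, each giving a step and the index of the move taken at that step. There are at most $(N+1)(N^2+1)^r$ possibilities. ∎

**Theorem 3.5 (Pseudo-Dimension of Adaptive Greedy Heuristics).** *A $(\beta,r)$-bounded family with a $(\kappa,d)$-crossing scoring rule has pseudo-dimension*
$$O\big(d\,(\log(\kappa\beta N)+r\log N)\big).$$

*Proof:* Fix $s$ instances. We partition the parameters in two stages, much as [7] does layer by layer for neural networks.

First, put two parameters in the same *class* if they give the same sign to every comparison between two common attributes of the same instance. There are at most $s\beta^2$ such comparisons, and hence at most $(2\kappa\beta^2(1+s/d))^d$ classes.

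Fix a class. At each state that offers a move with a common attribute, all parameters in the class agree on the best such move. Make that move the default. Whenever a parameter in the class takes a move with a common attribute, it takes the default. Its run therefore has at most $r$ non-default moves. By Lemma 3.4, the runs of the entire class visit at most $(N+1)^{2r+1}$ states in each instance.

Second, divide the class into *subclasses* according to the signs of all comparisons between two moves at one of these states. There are at most $s(N+1)^{2r+3}$ such comparisons, and hence at most $(2\kappa(N+1)^{2r+3}(1+s/d))^d$ subclasses. By induction on the step, two parameters in one subclass have the same run on every instance.

Put $X=4\kappa^2\beta^2(N+1)^{2r+3}$. We have shown that the number of distinct $s$-tuples of runs is at most
$$\big(X(1+s/d)^2\big)^d.\tag{1}$$
If the instances are shattered, then $2^{s/d}\le X(1+s/d)^2$, which gives $s=O(d\log X)$. ∎

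### 3.4 Application: Elimination Heuristics

In an *elimination family*, an instance has at most $n$ objects and at most $m$ items, and object $i$ is associated with a set $S_i$ of items. Each move selects a new object and eliminates its items. The *residual set* of $i$ consists of the items of $S_i$ not yet eliminated. We require that, within an instance, the attribute of $i$ be a function of $i$ and its residual set. Which objects are eligible for selection may depend on the history in any way.

Budgeted coverage has this form. So does MWIS, where the objects and items are both the vertices and $S_v$ is the closed neighborhood of $v$. The attribute of $v$ may be the entire weighted graph induced on its residual closed neighborhood, with $v$ marked.

The next lemma describes most residual sets by naming a few earlier selections. This idea comes from the fingerprint method of Kleitman and Winston [17].

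**Lemma 3.6.** *For every integer $r\ge0$, an elimination family is $(\beta,r)$-bounded with $\beta=(n+1)^{r+1}2^{m/(r+1)}$.*

*Proof:* For an object $i$ and a set $F$ of objects, let $U(i,F)=S_i\setminus\bigcup_{j\in F}S_j$. Declare the attribute of $i$ with residual set $R$ to be common if there is an $F$ with
$$|F|\le r,\qquad R\subseteq U(i,F),\qquad |U(i,F)|\le \frac m{r+1}.$$
There are at most $(n+1)^{r+1}$ choices of $(i,F)$, and each allows at most $2^{m/(r+1)}$ sets $R$.

Suppose a run selects objects $i_0,\dots,i_r$ in this order, possibly with others in between, and none of them has a common attribute when selected. Let $U_t=U(i_t,\{i_0,\dots,i_{t-1}\})$. The residual set of $i_t$ at its selection is contained in $U_t$. Since its attribute is not common, $|U_t|>m/(r+1)$. But $U_0,\dots,U_r$ are disjoint sets of items, a contradiction. ∎

**Theorem 3.7 (Pseudo-Dimension of Elimination Heuristics).** *An elimination family with a $(\kappa,d)$-crossing scoring rule has pseudo-dimension*
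$$O\big(d\,(\sqrt{m\log n}+\log(\kappa n))\big).$$

*Proof:* Apply Lemma 3.6 and Theorem 3.5 with $N=n$ and $r=\lfloor\sqrt{m/\log_2n}\rfloor$. Both $r\log_2n$ and $m/(r+1)$ are at most $\sqrt{m\log_2n}$. ∎

**Remark 3.8 (Computational Considerations).** For the weighted-degree family, (1) shows that an instance has only $2^{O(\sqrt{n\log n})}$ distinct runs. The logarithms of the scores are affine in $\rho$, so the parameters that lead to a given state form an interval. A depth-first search that maintains this interval lists all the runs. Thus the empirically best parameter for $s$ instances can be found with $\mathrm{poly}(s)\,2^{O(\sqrt{n\log n})}$ real operations, including logarithms. Enumerating all comparisons, as in [14], takes $\mathrm{poly}(s)\,2^{O(n)}$.

### 3.5 A Hard Example for the Weighted-Degree Family

We now show that Theorem 3.7 is tight. As in the clustering lower bound of [5], we make the heuristic read off the digits of its own parameter. The difficulty here is that a selected vertex deletes every weight on which its score depended. We therefore give each stage a private copy of all earlier digits.

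Let $n$ be large, and put $k=\lfloor\sqrt{n/\log_2n}\rfloor$ and $\nu=\lfloor n/4\rfloor$. Let $q=2^b$ be the power of two in $(8k,16k]$. The number $\eta>0$ is chosen sufficiently small after $n$, and constants in terms such as $O(\eta)$ may depend on $n$.

We define an instance $x_{i,t,c}$ for each $i\in\{1,\dots,k\}$, $t\in\{0,\dots,b-1\}$ and $c\in\{0,1\}$. For $1\le j\le k$, put
$$\mu_j=1-\frac j{4k},\qquad \alpha_j=1+(q-1)\mu_j+\tfrac12\mathbf 1[j=i]+\sqrt\eta,\qquad \theta_{j,a}=\tfrac12(1+\eta aq^{-j}).$$
The graph has four kinds of vertices.

1. *Digits.* For each $j$ there is a clique $C_j=\{v_{j,0},\dots,v_{j,q-1}\}$. The weight of $v_{j,a}$ is $\mu_j\exp(-\eta^2\sum_{u=1}^a\theta_{j,u})$.

2. *Links.* For $h<j$ and $0\le u<b$ there is a link from $C_h$ to $C_j$, of weight $\alpha_j\eta2^uq^{-h}$. It is adjacent to all of $C_j$, and to those $v_{h,a}$ for which bit $u$ of $a$ is 0.

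3. *Payoff vertices.* There are vertices $z,z'$ of weight $1/2$, an independent set $B$ of $\nu$ vertices of weight $1/4$, and a clique $P$ of $\nu$ vertices of weight $1/8$. We join $z$ to $B$, $B$ to $P$, and $P$ to $z'$ completely. The vertex $v_{i,a}$ is adjacent to $z$ if bit $t$ of $a$ equals $c$, and to $z'$ otherwise.

4. *Pendants.* Each $v_{j,a}$ has a private neighbor of degree one. Its weight is chosen so that the neighbors of $v_{j,a}$, excluding links from earlier cliques, have total weight $\alpha_j(1-a\eta^2)-1$.

The other neighbors counted in item 4 weigh $(q-1)\mu_j+\frac12\mathbf 1[j=i]+O(\eta)$. Each pendant therefore has weight $\sqrt\eta+O(\eta)$, and all weights lie in $(0,1]$. The number of vertices is
$$2kq+b\binom k2+2\nu+2\le(3/4+o(1))n.$$

**Lemma 3.9.** *For every $\rho\in[0,1]$, the first $k$ selections of $A_\rho$ on $x_{i,t,c}$ consist of one vertex from each $C_j$, and they do not depend on $c$. If $v_{i,a}$ is among them, the output has weight*
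$$\sum_j\mu_j+\frac58+\Big(\frac\nu4-\frac18\Big)\mathbf 1[\text{bit $t$ of $a$ equals $c$}]+O(\sqrt\eta).$$

*Proof:* Suppose only digit vertices have been selected so far. Then $B$ and $P$ are intact, so every surviving payoff vertex has weight at most $1/2$ and weighted degree at least $\nu/8$. A surviving digit vertex has weight above $2/3$ and weighted degree at most $q+1<\nu/8$. It therefore beats every payoff vertex. It also beats the links and pendants, whose scores are $O(\sqrt\eta)$.

There are no edges between different $C_j$, so the first $k$ selections take one vertex from each. Each vertex of $C_i$ is adjacent to exactly one of $z,z'$, and both survive until $C_i$ is deleted. Hence the scores of the digit vertices do not depend on $c$.

After these selections, the surviving links and pendants are isolated and contribute $O(\sqrt\eta)$. If the bit equals $c$, then $z$ has been deleted. Vertices of $B$ beat those of $P$, so the first payoff vertex selected lies in $B\cup\{z'\}$. It deletes $P$, and the output contains $B\cup\{z'\}$, of weight $\nu/4+1/2$.

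Otherwise $z'$ has been deleted. The score $\frac12(1+\nu/4)^{-\rho}$ of $z$ exceeds the score $\frac14(3/2+\nu/8)^{-\rho}$ on $B$, and it exceeds the scores on $P$. So the output contains $z$ and one vertex of $P$, of total weight $5/8$. ∎

**Lemma 3.10.** *For all $a_1,\dots,a_k\in\{0,\dots,q-1\}$ there is a $\rho\in[0,1]$ such that $A_\rho$ selects $v_{1,a_1},\dots,v_{k,a_k}$ on every instance $x_{i,t,c}$.*

*Proof:* Take $y=\sum_ja_jq^{-j}+\frac12q^{-k}$ and $\rho=\frac12(1+\eta y)$. As $\eta\to0$, the score of every surviving vertex of $C_j$ tends to $g_j^{-1/2}$, where
$$g_j=\frac{1+\frac12\mathbf 1[j=i]}{\mu_j^2}+\frac{q-1}{\mu_j}.$$
Since $\mu_j\in[3/4,1]$, we have $g_{j+1}-g_j\ge(q-1)/(4k)-8/9>0$. The cliques are thus processed in the order $C_1,\dots,C_k$.

Suppose the first $j-1$ selections are as claimed, and let $y_j=\sum_{h<j}a_hq^{-h}$. Link $u$ from $C_h$ to $C_j$ survives exactly when bit $u$ of $a_h$ is 1. The surviving links into $C_j$ therefore weigh $\alpha_j\eta y_j$. All other neighbors of $C_j$ survive, so
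$$1+W_{v_{j,a}}=\alpha_j(1+\eta y_j-a\eta^2).$$
The log-score of $v_{j,a}$ minus that of $v_{j,a-1}$ is then
$$-\eta^2\theta_{j,a}+\rho\ln\frac{1+\eta y_j-(a-1)\eta^2}{1+\eta y_j-a\eta^2}=\frac{\eta^3}2\big(y-y_j-aq^{-j}\big)+O(\eta^4).$$
The quantity $y-y_j-aq^{-j}$ is at least $q^{-k}/2$ for $a\le a_j$, and at most $-q^{-k}/2$ for $a>a_j$. For small $\eta$, the scores increase up to $a=a_j$ and decrease afterwards. Hence $v_{j,a_j}$ is selected. ∎

**Theorem 3.11 (Sample Complexity of the Weighted-Degree Family).** *The weighted-degree family has pseudo-dimension $\Theta(\sqrt{n\log n})$. For large $n$, and for $\epsilon,\delta$ below an absolute constant, $\Theta((\sqrt{n\log n}+\log(1/\delta))/\epsilon^2)$ samples are necessary and sufficient to $(\epsilon,\delta)$-learn it.*

*Proof:* The upper bounds follow from Theorem 3.7 and Fact 3.2(a).

Let $\psi_\rho(i,t)$ be bit $t$ of the digit that $A_\rho$ selects from $C_i$ on $x_{i,t,0}$. By Lemma 3.10, the functions $\psi_\rho$ include every binary function on the $kb=\Omega(\sqrt{n\log n})$ pairs $(i,t)$. By Lemma 3.9, uniformly in $\rho$,
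$$\mathrm{cost}(A_\rho,x_{i,t,c})=\gamma_0+\gamma\,\mathbf 1[\psi_\rho(i,t)=c]+O(\sqrt\eta),$$
where $\gamma_0$ and $\gamma\ge1/20$ depend only on $n$. The instances $x_{i,t,1}$ are therefore shattered.

Now choose $\eta$ so that the error term is at most $\epsilon/2$. Translate each labeled example $((i,t),c)$ into the instance $x_{i,t,c}$. If a learner returns $A_\rho$ with error at most $\epsilon$, then $\psi_\rho$ has excess classification error at most $2\epsilon/\gamma\le40\epsilon$. Fact 3.2(b) completes the proof. ∎

**Remark 3.12 (Multiple Parameters).** The factor $d$ in Theorem 3.7 is also necessary. Let $\rho\in[0,1]^d$, and let each instance specify which coordinate serves as the exponent. This rule is $(O(1),d)$-crossing. Using the construction once for each coordinate shatters $\Omega(d\sqrt{n\log n})$ instances.

## 4 Online Learning of Adaptive Greedy Heuristics

### 4.1 The Online Learning Model

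Parameters now range over $[0,1]^d$. A *random instance* has a fixed tree, whose attributes and leaf values are functions of independent *inputs* $w_1,\dots,w_m$. It is *$\sigma$-smooth* if each input lies in $[0,1]$ and has density at most $1/\sigma$. For MWIS, the graph fixes the tree and the inputs are the vertex weights, exactly as in [14].

In round $t$, an adversary chooses a random instance. The learner, who has seen the earlier instances, chooses $\rho_t$. Then $x_t$ is drawn, independently of $\rho_t$ given the past. The *regret* after $T$ rounds is
$$\frac1T\Big(\sup_\rho\sum_{t=1}^T\mathrm{cost}(A_\rho,x_t)-\sum_{t=1}^T\mathrm{cost}(A_{\rho_t},x_t)\Big).$$
An *oblivious* adversary fixes all its distributions in advance. An *adaptive* adversary may use the entire past.

### 4.2 A Lower Bound for Smoothed Instances

This section concerns the two degree families of [14], and every argument applies to both. We assume that $\sigma\le1/16$ and that $n$ is sufficiently large, and we put $\nu=\lfloor n/4\rfloor$.

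#### 4.2.1 A Gadget That Survives Noise

The heaviest vertex of a large clique has an almost deterministic weight. We use this to reward a prescribed union of intervals.

Take at most $k$ intervals in $[0,1]$ and an integer $K\ge1$ with $12kK\le\nu$. The graph has a vertex $z$, an independent set $B$ and a clique $P$, with $|B|=|P|=\nu$. Both $z$ and $P$ are joined completely to $B$. The weights are uniform on $[3/16,1/4]$ for $z$, on $[1/16,1/8]$ for $B$, and on $[0,1/16]$ for $P$.

For each interval $(a,b)$ we add a gadget with two parts.

1. The *padding* is a clique of $9K$ vertices. One of them, $y$, has weight uniform on $[3/16,1/4]$. The others have weights uniform on $[0,1/16]$.

2. The *core* is a clique made of three sets $L,M,R$ of size $K$. We join $M$ to $z$. We also join core vertices to padding vertices other than $y$, so that $1+\deg$ equals $9K$ on $L$, $6K$ on $M$, and $4K$ on $R$. The weights are uniform on $[\omega-\sigma,\omega]$, where $\omega$ is $\frac23(\frac32)^a$ on $L$, $\frac23$ on $M$, and $\frac23(\frac32)^{-b}$ on $R$.

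This is a $\sigma$-smooth instance on at most $n$ vertices, and all core weights exceed $1/3$. Let $w_L,w_M,w_R$ be the largest weights in the three sets of a core. Define
$$a'=\log_{3/2}(w_L/w_M),\qquad b'=\log_{3/2}(w_M/w_R).$$
With the original degrees, the best vertex of $M$ beats $L$ when $\rho>a'$, and it beats $R$ when $\rho<b'$. If each of the three maxima is within $\delta$ of its $\omega$, then
$$|a'-a|,\ |b'-b|\le\frac{3\delta}{\ln(3/2)}<8\delta.\tag{2}$$

**Lemma 4.1.** *For each $\rho$, the following hold almost surely. If $\rho\in(a',b')$ for some gadget, then the output of $A_\rho$ contains $B$. Otherwise the output is disjoint from $B$. It always has at most $2k+2$ vertices outside $B$. With a single gadget, it depends on $\rho$ only through which core vertex has the highest initial score.*

*Proof:* While $z$ survives, it beats every vertex of $B\cup P$. Indeed, its weight is larger by a factor of at least $3/2$, and its value of $1+\deg$ is less than $3/2$ times theirs.

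During this period, a gadget from which nothing has been selected keeps its original degrees. Its core vertices beat its padding and $z$, since they have larger weight and no larger degree. The first selection from a gadget is thus its best core vertex, which deletes the core. Moreover, $z$ cannot be selected while a core remains.

It follows that $z$ is deleted by a vertex of some $M$ exactly when $\rho$ lies in some $(a',b')$. In that case a vertex of $B$ beats all of $P$ and deletes it, and all of $B$ is selected. In the other case $z$ is selected, $B$ is deleted, and the heaviest vertex of $P$ is selected. Each gadget contributes at most two vertices.

With a single gadget, the best core vertex is selected first. The padding then contributes $y$, which has the largest weight and the smallest degree in it. This determines the output. ∎

#### 4.2.2 The Lower Bound

**Theorem 4.2 (Lower Bound for Smooth MWIS).** *For all sufficiently large $n$, all $\sigma\le1/16$ and all $T\ge1$, every learner for either degree family has expected regret*
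$$\Omega\big(\min\{1,\sqrt{\log(n/\sigma)/T}\}\big)$$
*against some oblivious $\sigma$-smooth adversary.*

*Proof:* Our adversaries toss coins that are independent of the learner and of the noise in the weights. Fixing the coins in the way that is worst for the learner gives an oblivious adversary.

**Case 1:** $\sigma<1/n$. We follow the phase argument of Ben-David, Pál and Shalev-Shwartz [9]. Divide the rounds into $u=\min\{T,\lfloor\log_{10}(1/\sigma)\rfloor-1\}$ phases, each of length at least $\lfloor T/u\rfloor$. Each phase has an interval $J$, which is $[0,1]$ in the first phase. In coordinates that rescale $J$ to $[0,1]$, define
$$I^0=(0.1,0.4),\quad J^0=[0.2,0.3],\qquad I^1=(0.6,0.9),\quad J^1=[0.7,0.8].$$
The next phase will use $J^0$ or $J^1$, so $|J|\ge100\sigma$ in every phase.

Each round tosses a coin $c\in\{0,1\}$ and presents a single gadget for $I^c$, with $K=1$. By (2), the perturbed interval contains $J^c$ and lies strictly on one side of the midpoint of $J$. By Lemma 4.1, the cost is constant on $J^0$ and on $J^1$.

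Consider any $\rho\in[0,1]$ that is at most the midpoint of $J$. When $c=1$, it selects the vertex of $L$ and has the same cost as $J^0$. When $c=0$, the parameters in $J^0$ obtain the best of the three possible outputs. So $J^0$ is always at least as good as $\rho$. Symmetrically, $J^1$ is at least as good as every parameter above the midpoint.

Let $Z_t$ be the expected cost on $J^0$ minus that on $J^1$, given the coin of round $t$. Its sign is determined by the coin, and $1/100\le|Z_t|\le1$. Bias the coin so that $\mathbf E Z_t=0$. Then $J^0$ and $J^1$ have the same expected cost, and the learner cannot exceed it.

Let $Z$ be the sum of the $Z_t$ over a phase of length $\tau$. Continue with $J^0$ if $Z\ge0$, and with $J^1$ otherwise. Over the phase, the chosen interval gains at least
$$\tfrac12\mathbf E|Z|\ge\frac{(\mathbf EZ^2)^{3/2}}{2(\mathbf EZ^4)^{1/2}}=\Omega(\sqrt\tau)$$
on the learner in expectation. A point of the last chosen interval lies in all the earlier ones. The expected regret is thus $\Omega(\sqrt{u/T})$. This suffices, because $\log(1/\sigma)\ge\frac12\log(n/\sigma)$.

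**Case 2:** $\sigma\ge1/n$. Let $k=\lfloor n^{1/4}\rfloor$ and $K=k^2$. Partition $[0,1]$ into equal cells $\Gamma_1,\dots,\Gamma_k$, and let gadget $j$ be built for the middle third of $\Gamma_j$. Take $\delta=1/(100k)$ in (2). Except with probability $3ke^{-k/100}$, every perturbed interval lies inside its cell and contains the cell's midpoint.

Let $G(S,\rho)$ be the expected cost of $A_\rho$ when the gadgets in $S$ are present. Let $\mu=3\nu/(32n)$ be the expected contribution of $B$. For $\rho\in\Gamma_j$, let $\pi(\rho)$ be the probability that $\rho$ lies in the perturbed interval of gadget $j$. By Lemma 4.1, there is a positive $\zeta$, depending only on $n$ and tending to 0, such that
$$\big|G(S,\rho)-\mu\pi(\rho)\mathbf 1[j\in S]\big|\le\zeta\ \text{ for }\rho\in\Gamma_j,\qquad\sup_{\Gamma_j}\pi\ge1-\zeta.\tag{3}$$

We include each $j$ in $S$ independently with probability $p_j$. Since $T$ may be arbitrarily large, the cells must be made exactly equally good. Define $F_j(p)=\sup_{\rho\in\Gamma_j}\mathbf E_S\,G(S,\rho)$. This function is continuous in $p$, and (3) gives $|F_j(p)-\mu p_j|\le2\zeta$. The map
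$$p\mapsto\big(\tfrac12+p_j-F_j(p)/\mu\big)_{j\le k}$$
therefore sends $[1/4,3/4]^k$ into itself. Brouwer's theorem provides a $p$ in this cube with $F_j(p)=\mu/2$ for every $j$. Draw $S_1,\dots,S_T$ independently using this $p$. The learner then earns at most $\mu/2$ per round in expectation.

Choose $\rho_j\in\Gamma_j$ with $\mathbf E_S\,G(S,\rho_j)\ge\mu/2-\zeta/T$. Then $\mu\pi(\rho_j)p_j\ge\mu p_j-4\zeta$. Since $p_j\ge1/4$, (3) gives
$$G(S,\rho_j)=\mu\mathbf 1[j\in S]+e_j(S),\qquad|e_j(S)|\le17\zeta.$$
By Jensen's inequality over the weights, $T$ times the expected regret is at least
$$\mu\,\mathbf E\max_j\sum_t\big(\mathbf 1[j\in S_t]-p_j\big)-\mathbf E\max_j\Big|\sum_t\big(e_j(S_t)-\mathbf Ee_j(S_t)\big)\Big|-\zeta.$$

Put $Y=\min\{T,\sqrt{T\ln k}\}$. The first expectation is that of the maximum of $k$ independent centered binomials with success probabilities in $[1/4,3/4]$. By the standard lower bound on binomial tails, it is $\Omega(Y)$. The second expectation is $O(\zeta Y)$ by Hoeffding's maximal inequality. Since $\mu=\Theta(1)$ and $\zeta\to0$, the total is $\Omega(Y)$. Finally, $\ln k=\Omega(\log(n/\sigma))$ in this case. ∎

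### 4.3 A Smoothed Analysis without Bounded Attributes

#### 4.3.1 Stability of Runs

Give each move a fixed *scope*, which is a set of inputs that determines its attribute. A path *uses* an input once for each of its moves whose scope contains that input. Scoring a move without taking it uses nothing. We write $w_{-e}$ for the inputs other than $w_e$, and $|J|$ for the side length of a cube $J\subseteq[0,1]^d$.

**Definition 4.3 (Diffuse Instances).** For $\lambda\ge1$, a random instance is *$(\lambda,r)$-diffuse* if the following holds for every state $h$, every pair of moves at $h$, and every cube $J$. The event that the preference between the two moves varies over $\rho\in J$ is contained, up to a null set, in a union of events $E_e$. Here $e$ ranges over inputs used at most $r$ times on the path to $h$, and $\Pr[E_e\mid w_{-e}]\le\lambda|J|$.

The definition concerns one comparison at one fixed state. It does not condition on the run reaching that state. The next lemma handles that dependence without summing over the exponentially many states.

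**Lemma 4.4.** *For a $(\lambda,r)$-diffuse instance, the run of $A_\rho$ varies over $\rho\in J$ with probability at most $\Lambda|J|$, where $\Lambda=\lambda m(N+1)^{2r+3}$.*

*Proof:* Fix $\rho_0\in J$. For an input $e$, let the default at each state be the move that $A_{\rho_0}$ prefers among those whose scopes omit $e$, if there are any. Let $H_e$ be the set of states reached by paths with at most $r$ non-default moves. The set $H_e$ is a function of $w_{-e}$, and $|H_e|\le(N+1)^{2r+1}$ by Lemma 3.4.

Every non-default move of $A_{\rho_0}$ uses $e$. So $H_e$ contains each state that $A_{\rho_0}$ reaches after using $e$ at most $r$ times.

If the run varies over $J$, then the preference between two moves varies at some state $h$ on the run of $A_{\rho_0}$. One of the corresponding events $E_e$ then occurs, and $h\in H_e$. For each $e$, condition on $w_{-e}$. Take a union bound over the states of $H_e$ whose paths use $e$ at most $r$ times, and over the at most $N^2$ pairs of moves at each. Summing over $e$ proves the lemma. ∎

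**Remark 4.5 (Comparison to [19]).** Leaving one input unrevealed is a standard device in smoothed analysis [8]. Sharma [19] uses sensitivity to a single distance to analyze power-mean linkage with independent distances, a setting that corresponds to $r=0$. Lemma 4.4 also permits inputs that the run has already used, as Example #3 requires.

**Lemma 4.6.** *For each of the three MWIS families, a $\sigma$-smooth instance is $(2\sigma^{-1}\ln n,\,0)$-diffuse. For Example #3, with the point coordinates as inputs, a $\sigma$-smooth instance is $(4\sigma^{-1}nD\ln n,\,\lfloor\log_2n\rfloor)$-diffuse.*

*Proof:* Let $g$ be the logarithm of the ratio of the two quantities being compared, and fix $\rho_0\in J$. In both examples $|\partial g/\partial\rho|\le\ln n$. If the preference varies over $J$, then
$$|g(\rho_0)|\le|J|\ln n.\tag{4}$$

For MWIS, let the scope of a vertex be its residual closed neighborhood. The weight of a surviving vertex has never been used. When $u$ is compared with $v$,
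$$g=\ln w_u-\ln w_v-\rho\ln(1+W_u)+\rho\ln(1+W_v).$$
Here $W_u$ does not depend on $w_u$, and $W_v$ is nondecreasing in $w_u$. Thus $\partial g/\partial w_u\ge1$, and (4) confines $w_u$ to an interval of length at most $2|J|\ln n$.

For clustering, the scope of a merge consists of the coordinates of the points in its two clusters. Consider two different merges. The first has the form $\{U,V\}$, where $U$ does not take part in the second. Descending through the earlier merges of $U$, always into the smaller part, we find a point $p\in U$ that has been in at most $\log_2n$ merges.

Put $v=c_U-c_V$. For each coordinate $p_i$, take the event that (4) holds and $|v_i|=\|v\|_\infty$. With the other inputs fixed, the second condition confines $p_i$ to at most two intervals. On each of them $g$ is monotone, with
$$\Big|\frac{\partial g}{\partial p_i}\Big|=\frac{|v_i|}{|U|\,\|v\|^2}\ge\frac1{nD}.$$
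The event therefore confines $p_i$ to a set of measure at most $4nD|J|\ln n$. ∎

#### 4.3.2 An Algorithm with Optimal Regret

We run exponential weights at every node of a tree of cubes. This is the chaining technique of online learning (see [10]).

**Fact 4.7 (See [11, Theorem 2.2]).** *For every sequence of rewards in $[0,1]$, exponential weights with rate $\eta$ on $K$ experts has total weighted-average reward at least that of the best expert minus $(\ln K)/\eta+\eta V/8$. Here $V$ is the number of rounds in which the rewards are not all equal.*

The usual statement counts all rounds. Rounds with equal rewards change neither the distribution nor the regret, so they can be omitted.

**Theorem 4.8 (Online Learning of Adaptive Greedy Heuristics).** *Against an adaptive adversary that presents $(\lambda,r)$-diffuse instances, there is a learner with expected regret*
$$O\left(\sqrt{\frac{d\,(\log(\lambda mN)+r\log N)}T}\right).$$

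*Proof:* Let $j_0=\lceil\log_2\Lambda\rceil$. We may assume $T\ge dj_0$, since otherwise the bound is trivial. Put $\ell=\lceil\log_2(T/d)\rceil$.

Build a tree whose root has as children the dyadic cubes of side $2^{-j_0}$. For $j_0\le j<j_0+\ell$, a cube of side $2^{-j}$ has its $2^d$ dyadic subcubes as children. Each internal node runs exponential weights on its children. The learner descends from the root according to these distributions and plays the center of the leaf it reaches.

The reward of a leaf is the cost of its center. The reward of an internal node is the current weighted average of its children's rewards. In expectation, the learner earns the reward of the root.

Let $V_J$ count the rounds in which the run varies over $J$. In every other round, all descendants of $J$ have the same reward. If $|J|=2^{-j}$, then applying Lemma 4.4 conditionally in each round gives $\mathbf E\,e^{V_J}\le\exp(2T2^{j_0-j})$. Hence
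$$\mathbf E\max_{|J|=2^{-j}}V_J\le\ln\sum_{|J|=2^{-j}}\mathbf E\,e^{V_J}\le v_j,\qquad\text{where } v_j=dj+2T2^{j_0-j}.$$

Use rate $\sqrt{dj_0/T}$ at the root and rate $\sqrt{d/v_j}$ at cubes of side $2^{-j}$. For any $\rho$, add the bounds of Fact 4.7 along the path to a leaf $J$ containing $\rho$. The total reward of that leaf is within $V_J$ of the total cost of $A_\rho$. Replace each $V_J$ by the maximum at its level, and take expectations. This shows that $T$ times the expected regret is at most
$$\sqrt{dj_0T}+\sum_{j=j_0}^{j_0+\ell-1}\sqrt{dv_j}+v_{j_0+\ell}\ \le\ \sqrt{dj_0T}+O(\sqrt{dT})+d\ell\sqrt{j_0+\ell}+d(j_0+\ell+2).$$
Since $(1+\ell)^{3/2}=O(\sqrt{T/d})$ and $dj_0\le T$, this is $O(\sqrt{dj_0T})$. ∎

**Corollary 4.9 (Optimal Regret for Smooth MWIS).** *For each of the three MWIS families, there is a learner with expected regret $O(\min\{1,\sqrt{\log(n/\sigma)/T}\})$ against adaptive $\sigma$-smooth adversaries. It uses an expected $\mathrm{poly}(n)\,\sigma^{-1}\log(2T)$ real operations per round. For the two degree families, with $\sigma\le1/16$ and $n$ large, this regret is optimal up to a constant factor for every $T$.*

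*Proof:* The regret statements follow from Lemma 4.6 and Theorems 4.8 and 4.2.

For the running time, the parameters with a given run form an interval, because the log-scores are affine. The run is therefore constant on a closed interval exactly when it is the same at both endpoints. Such an interval and its descendants need no update, and one run gives its reward. Nodes that have never been updated are implicitly uniform.

The root has at most $2\Lambda$ children. By Lemma 4.4, the run varies on at most $\Lambda$ intervals per level in expectation. A round thus needs an expected $O(\Lambda\log(2T))$ runs, and $\Lambda=\mathrm{poly}(n)/\sigma$. ∎

**Remark 4.10 (Smoothed Sample Complexity).** Run this learner on i.i.d. samples from any mixture of $\sigma$-smooth instances, and output a uniformly random $\rho_t$. The expected error is at most the expected regret. So $O(\log(n/\sigma)/\epsilon^2)$ samples suffice for expected error $\epsilon$ in the weighted-degree family. For inverse-polynomial $\sigma$, the dependence on $n$ is exponentially smaller than in Theorem 3.11.

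## 5 Conclusions and Future Directions

The difficulty of tuning a greedy heuristic can be bounded in terms of the moves it takes, even when the moves it scores have exponentially many attribute values. This determines the worst-case sample complexity of the weighted-degree family, and it gives the optimal smoothed regret for the degree families. Several questions remain.

1. Is there a sublinear pseudo-dimension bound for MWIS scoring rules that inspect the residual graph to distance two? Lemma 3.6 does not apply, because a selection no longer eliminates everything its score depends on.

2. For Example #3, Theorem 4.8 gives regret $O(\sqrt{(\log^2n+\log(D/\sigma))/T})$. Is the term $\log^2n$ necessary?

3. Is the running time in Remark 3.8 optimal under a standard complexity assumption?

4. The learner of Theorem 4.8 takes time exponential in $d$. Which multi-parameter greedy families admit the same regret in polynomial time?
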